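# Minimax Optimal Prediction with Limited Memory over Large Alphabets

Claude

*Autonomous unpublished manuscript*

**Abstract**

When the alphabet size $m$ is much larger than the sample size $n$, the Bayes mixture with the prior $\mathrm{Dir}(1/3,\ldots,1/3)$ nearly attains the minimax regret for memoryless sources. It does so by storing all symbol counts, which takes about $n\log_2(m/n)$ bits. We ask how much of this memory is needed. For $n^2/m\ll\Delta\ll n$ and $\log m=o(n)$, we prove that

$$(2+o(1))\,n\,\frac{\log(m/n)}{\log(\Delta m/n^2)}$$

bits are necessary and sufficient for a randomized predictor to come within $\Delta$ of the minimax regret, in expectation, on every sequence. In particular, the threshold for a vanishing excess per symbol is exactly two bits per symbol. An optimal predictor keeps $k$ random past symbols and, at times $t\ge k$, replaces the pseudo-count $1/3$ by $1/(4^{t/k}-1)$. We also determine the second-order term of the regret when a fixed fraction of the count table fits in memory, the regret with sublinear memory, and the memory required by deterministic predictors, which is superlinear.

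**Keywords:** minimax regret, large alphabet, Bayes mixture, limited memory, reservoir sampling, universal coding, universal prediction

## 1. Introduction

Consider a predictor that reads a sequence $x^n$ over the alphabet $\{1,\ldots,m\}$ one symbol at a time. After $t$ symbols it announces a distribution $q_t$, and it then suffers the loss $-\log q_t(x_{t+1})$. Logarithms are natural unless marked otherwise. The total loss is the code-length of $x^n$ under $q(x^n)=\prod_{t=0}^{n-1}q_t(x_{t+1})$. If symbol $j$ occurs $n_j$ times, the regret against the best memoryless source is

$$\operatorname{regret}(q,x^n)=\sum_{j=1}^m n_j\log\frac{n_j}{n}-\log q(x^n).$$

The smallest possible worst-case regret is $\log C_n^m$, where $C_n^m=\sum_{x^n}\prod_j(n_j/n)^{n_j}$. It is attained by the normalized maximum likelihood (NML) distribution (Shtarkov, 1987).

Dirichlet mixtures, such as that of Krichevsky and Trofimov (1981), are simpler to use than NML, because they only add a pseudo-count $\alpha$ to each count. Jääsaari et al. (2018) proved that $\alpha=1/3$ is the minimax choice once $m$ exceeds roughly $5n/2$. They also showed that for $n=o(m)$ the worst-case regret of this 1/3-mixture is

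$$n\log\frac mn+\frac32\,\frac{n(n-1)}{m}+\mathcal O\!\left(\frac{n^3}{m^2}\right),$$

which agrees with the expansion of $\log C_n^m$ due to Szpankowski and Weinberger (2012).

The 1/3-mixture is fast, but it remembers the entire multiset of past symbols. This takes about $n\log_2(m/n)$ bits, as much as the regret itself. In this paper we ask how much a predictor can forget while remaining nearly minimax.

We allow arbitrary randomized predictors with at most $e^S$ states, that is, with $S$ nats of memory. Our main theorem (Theorem 7) gives the least $S$ for which the excess over the NML regret is at most $\Delta$, including its leading constant. It and the theorems of Section 3 give the following picture when $m/n\to\infty$ and $\log m=o(n)$.

| Memory | Minimax regret minus $n\log(m/n)$ |
|---|---|
| $\sigma n\log_2(m/n)$ bits, $0<\sigma\le1$ | $(c(\sigma)+o(1))\,n^2/m$, with $c$ explicit and $c(1)=3/2$ |
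| $\tau n$ bits, $\tau>2$ | $(n^2/m)\,(m/n)^{2/\tau+o(1)}$ |
| $\tau n$ bits, $0<\tau<2$ | $\Theta(n)$ |
| $S$ nats, $\log m\ll S\ll n$ | $n\log(n/(eS))+o(n)$ |

The threshold of two bits and the pseudo-count $1/3$ have the same origin. The second occurrence of a symbol multiplies the maximized likelihood by $4$ compared with a new symbol. Therefore a symbol seen once should be favored by the factor $(1+\alpha)/\alpha=4$, and remembering enough to gain $\log_24=2$ bits on it costs at least two bits. Randomization is essential for reaching this threshold: a deterministic predictor needs $(1+o(1))\,n\log_2(n/\Delta)$ bits (Theorem 11).

Earlier work on minimax regret over large alphabets does not restrict memory (Orlitsky and Santhanam, 2004; Szpankowski and Weinberger, 2012; Yang and Barron, 2017). Finite-state universal prediction has mainly been studied for binary sequences that are long compared with the number of states (Rajwan and Feder, 2000; Meron and Feder, 2004). Berg et al. (2024) survey this area. The closest work we know is that of Gagie and Manzini (2007), who give nearly tight bounds, in terms of the alphabet size, on the memory needed to compress within a constant factor of the empirical entropy. Multiplicative guarantees of that kind do not resolve the additive terms studied here. Memory–regret trade-offs are also known for prediction with expert advice under bounded losses (Peng and Rubinstein, 2023). To our knowledge, none of the trade-offs in the table was known, apart from the unrestricted regret at $\sigma=1$.

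Our predictor uses reservoir sampling (see Vitter, 1985). The lower bounds build on the principle that side information of limited rate has limited value under log loss (Erkip and Cover, 1998). The deterministic bound is analogous to the space bound for approximate membership testers (Carter et al., 1978).

Section 2 defines the predictor and proves that its use of memory is optimal. Section 3 treats the remaining ranges of memory and deterministic predictors, and gives a numerical example. Section 4 discusses the results.

## 2. Main result

A *predictor with memory $S$* has a state $W_t$ in a set of at most $e^S$ elements, and a random seed $\omega$ that is independent of the data. The initial state is fixed. The prediction $q_t$ is a function of $(t,W_t,\omega)$, and $W_{t+1}$ is a function of $(t,W_t,x_{t+1},\omega)$. These functions may depend on $n$ and $m$, and their computational cost is unrestricted. We study

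$$R_S=\inf_q\,\max_{x^n}\ \mathbb E_\omega\operatorname{regret}(q,x^n),$$

where the infimum is over predictors with memory $S$. The clock and the seed are free, which only strengthens the lower bounds. Our predictors use only fresh coin flips, and storing the clock would add $\log n$ to their memory.

Let $K_t$ be the number of occurrences of $x_{t+1}$ in $x^t$, and let $g(K)=(K+1)^{K+1}/K^K$ with $g(0)=1$. The product $\prod_t g(K_t)$ telescopes to $\prod_j n_j^{n_j}$, so

$$\operatorname{regret}(q,x^n)=n\log\frac mn+\sum_{t=0}^{n-1}\Big\{\log g(K_t)-\log\big(m\,q_t(x_{t+1})\big)\Big\}.\tag{1}$$

We call $\log(m\,q_t(x_{t+1}))$ the *gain* at time $t$.

The proof has two halves. We first show that a random sample of the past earns the gain $\log g(K_t)$ in expectation, up to a small normalization cost (Lemmas 2 and 3). We then construct a random sequence on which no use of the memory is appreciably better than storing whole symbols (Lemmas 4–6). We begin with elementary bounds on $g$.

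**Lemma 1** *For integers $K\ge0$ we have $g(K)\le 1+3K$, with equality for $K=0,1$, and $g(K)\le e(K+1)$. For $K\ge1$ we have $g(K)\ge4$.*

**Proof** For real $x>0$, we have $g'(x)/g(x)=\log(1+1/x)>0$ and

$$\frac{g''(x)}{g(x)}=\log^2\Big(1+\frac1x\Big)-\frac1{x(x+1)}<0,$$

because $\log y<\sqrt y-1/\sqrt y$ for $y>1$. Thus $g$ is increasing and concave, with $g(0)=1$ and $g(1)=4$. This gives the first and last claims. The remaining one follows from $g(K)=(K+1)(1+1/K)^K$. ■

Fix an integer $k\ge1$ and put $k_t=\min\{t,k\}$. A *reservoir* of size $k$ stores the first $k$ symbols. For $t>k$, with probability $k/t$ the symbol $x_t$ replaces a uniformly chosen stored symbol. At time $t$ the reservoir therefore holds the symbols at a uniformly random set of $k_t$ past positions. Only their multiset has to be stored, so for $k\le m$ the memory is at most

$$\log\binom{m+k-1}{k}\le k\log\frac{2em}{k}.\tag{2}$$

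Let $Z_t(j)$ be the number of copies of $j$ in the reservoir. Given numbers $\beta_t>1$, the *reservoir predictor* is

$$q_t(j)=\frac{Z_t(j)+\alpha_t}{k_t+m\alpha_t},\qquad \alpha_t=\frac1{\beta_t-1}.$$

The next lemma shows that it suffices to tune $\beta_t$ for symbols that have occurred once.

**Lemma 2** *Mark $K$ out of $t$ positions, and let $Z$ be the number of marked positions in a uniformly random set of $ft$ positions, where $0<f\le1$. Then for every $\beta>1$,*

$$\mathbb E\log\big(1+(\beta-1)Z\big)\ \ge\ \log\big(1+(\beta^f-1)K\big),$$

*with equality for $K=0,1$.*

**Proof** The cases $K\le1$ and $f=1$ are immediate, so assume $K\ge2$ and $f<1$. The variable $Z$ is distributed as the number of successes in $K$ draws without replacement from a population with success fraction $f$. The expectation of a continuous convex function of such a sum is at most its expectation under sampling with replacement (Hoeffding, 1963, Theorem 4). Since the logarithm is concave, it suffices to treat $Z\sim\mathrm{Bin}(K,f)$.

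Let $F(z)=1-f+fe^{-(\beta-1)z}$ and $G(z)=e^{-(\beta^f-1)z}$. By the identity $\log(1+x)=\int_0^\infty(1-e^{-xz})e^{-z}z^{-1}\,dz$, the left side of the claim minus the right side equals

$$I_K=\int_0^\infty\big(G(z)^K-F(z)^K\big)\frac{e^{-z}}{z}\,dz .$$

In particular, $I_1=f\log\beta-\log\beta^f=0$.

The function $\log(F/G)$ is convex, vanishes at $0$ and tends to infinity. Hence there is a $z_0\ge 0$ such that $G\ge F$ on $[0,z_0]$ and $G\le F$ on $[z_0,\infty)$. Write $G^K-F^K=(G-F)w$, where $w=\sum_{i=0}^{K-1}G^iF^{K-1-i}$ is decreasing. Then $(G-F)(w-w(z_0))\ge0$ everywhere, and so $I_K\ge w(z_0)I_1=0$. ■

Put $a_t=\beta_t$ for $t\le k$ and $a_t=\beta_t^{k/t}$ for $t>k$. By Lemmas 1 and 2, on every fixed sequence the reservoir predictor satisfies

$$\mathbb E\Big\{\log g(K_t)-\log\big(mq_t(x_{t+1})\big)\Big\}\le\log\frac{1+3K_t}{1+(a_t-1)K_t}+\log\Big(1+\frac{k_t(\beta_t-1)}{m}\Big).\tag{3}$$

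The first term on the right vanishes when $a_t=4$. This corresponds to the pseudo-counts

$$\alpha_t=\frac13\quad(t\le k),\qquad\qquad\alpha_t=\frac1{4^{t/k}-1}\quad(t>k).\tag{4}$$

**Lemma 3** *For all $m,n,k$ and all $x^n$, the reservoir predictor with the pseudo-counts (4) satisfies*

$$\mathbb E\operatorname{regret}(q,x^n)\le n\log\frac mn+\sum_{t=0}^{n-1}\log\Big(1+\frac{k_t\,(4^{\max\{1,t/k\}}-1)}{m}\Big).$$

*Equality holds if no symbol occurs more than twice in $x^n$.*

**Proof** Insert (3) into (1). If no symbol occurs more than twice, then every $K_t$ is $0$ or $1$, and (3) is an equality. ■

For $k\ge n$ the predictor is the 1/3-mixture, and Lemma 3 recovers the worst-case regret found by Jääsaari et al. (2018). This case, together with the fact that every maximized likelihood is at least $n^{-n}$, gives

$$0\le\log C_n^m-n\log\frac mn\le\frac{3n^2}{2m}.\tag{5}$$

We turn to the lower bound. The first step limits what a state can reveal about a random set. It rests on a special case of entropic independence (Anari et al., 2022), whose short proof we include.

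**Lemma 4** *Let $A$ be a uniformly random $d$-element subset of $\{1,\ldots,m\}$, where $d\ge1$, and let $W$ be a random variable with at most $e^S$ values. Put $\pi=d/m$ and $p_j=\Pr(j\in A\mid W)$. Then*

$$\mathbb E\sum_{j=1}^m p_j\log\frac{p_j}{\pi}\le S.$$

**Proof** Fix a value of $W$, and let $\nu$ be the conditional law of $A$. The numbers $p_j/\pi$ have average $1$. By Maclaurin's inequality, the weights $r(A)=\binom md^{-1}\prod_{j\in A}(p_j/\pi)$ sum to at most $1$. Hence $\sum_A\nu(A)\log(\nu(A)/r(A))\ge0$, which says that $\sum_jp_j\log(p_j/\pi)$ is at most the Kullback–Leibler divergence of $\nu$ from the uniform law. The expectation of this divergence is $I(A;W)\le S$. ■

The second step shows that, for predicting occasional repetitions, information is most valuable when it identifies a past symbol with certainty. Let $\varphi(x)=x\log x-x+1$.

**Lemma 5** *Let $0<\pi<1$ and $B\ge0$, and define*

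$$u(p)=\varphi\Big(\frac{1+Bp}{1+B\pi}\Big),\qquad v(p)=\pi\,\varphi\Big(\frac p\pi\Big).$$

*Then $u(p)\le u(1)\,v(p)/v(1)$ for all $p\in[0,1]$.*

**Proof** We may assume $B>0$. The function $h=(u(1)/v(1))\,v-u$ satisfies $h(\pi)=h'(\pi)=h(1)=0$. Moreover,

$$p\,h''(p)=\frac{u(1)}{v(1)}-\frac{B^2p}{(1+B\pi)(1+Bp)}$$

is strictly decreasing. Thus, for some $p_0\in[0,1]$, the function $h$ is convex on $[0,p_0]$ and strictly concave on $[p_0,1]$. If $p_0\le\pi$, strict concavity would give $h(1)<0$, so $p_0>\pi$. On $[0,p_0]$, the function $h$ lies above its tangent at $\pi$, which is zero. On $[p_0,1]$ it is concave and nonnegative at both endpoints. ■

Combining these facts shows that $S$ nats are worth at most about $S/\log(m/n)$ stored symbols.

**Lemma 6** *Let $m>en$ and $\kappa=S/\log(m/(en))$. Let $0<\rho\le1/2$, and let $\beta_0,\ldots,\beta_{n-1}$ lie in $[1,\rho m/n]$. Then*

$$R_S\ge n\log\frac mn+\frac1m\sum_{t=0}^{n-1}\Big\{(1-2\rho)\,\beta_t\,t\log4-\min\{t,\kappa\}\,\varphi(\beta_t)\Big\}.$$

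**Proof** We construct a random sequence $X^n$ and bound the expected regret for each fixed seed. Averaging over the seed then bounds $R_S$.

Let $A_t$ be the set of symbols in $X^t$, and put $D_t=|A_t|$ and $B_t=\beta_t-1$. Generate the sequence by

$$\Pr(X_{t+1}=j\mid X^t)=\frac{1+B_t\,\mathbf 1\{j\in A_t\}}{m+B_tD_t}.$$

The conditional probability of a repetition is $\beta_tD_t/(m+B_tD_t)\le\rho$. Hence $\mathbb ED_t\ge(1-\rho)t$. Since $m+B_tD_t\le(1+\rho)m$, Lemma 1 gives

$$\mathbb E\log g(K_t)\ge\Pr(K_t\ge1)\log4\ge(1-2\rho)\frac{\beta_tt}{m}\log4.\tag{6}$$

Next we bound the expected gain. At $t=0$ it is at most zero. For $t\ge1$, condition on $D_t=d$, and drop the subscript from $\beta_t$ and $B_t$. The law of $X^n$ is invariant under permutations of the alphabet, so $A_t$ is a uniformly random $d$-element set. Put $\pi=d/m$ and $p_j=\Pr(j\in A_t\mid W_t,D_t=d)$. Given also $W_t$, the next symbol has the distribution

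$$Q(j)=\frac{1+Bp_j}{m(1+B\pi)}.$$

By Gibbs' inequality, the conditional expected gain is at most

$$\sum_jQ(j)\log(mQ(j))=\frac1m\sum_ju(p_j).\tag{7}$$

We estimate (7) in two ways. First, $u(1)\le\varphi(\beta)$ because $\varphi$ increases on $[1,\infty)$, and $v(1)=\log(1/\pi)-1+\pi\ge\log(m/(en))$. Also $\sum_jv(p_j)=\sum_jp_j\log(p_j/\pi)$. Lemmas 4 and 5 therefore bound the average of (7) over $W_t$ by $\kappa\varphi(\beta)/m$.

Second, $u$ is convex and $\sum_jp_j=d$, so (7) is at most

$$\pi u(1)+(1-\pi)u(0)=\frac{\pi\beta\log\beta}{1+B\pi}-\log(1+B\pi)\le\frac{\pi\varphi(\beta)}{1+B\pi}\le\frac{t\,\varphi(\beta)}m.$$

Here we used $\log(1+y)\ge y/(1+y)$.

The expected gain at time $t$ is thus at most $\min\{t,\kappa\}\varphi(\beta_t)/m$. Inserting this and (6) into (1) completes the proof. ■

We can now prove the main theorem. Let $S^*(\Delta)$ be the least $S$ such that $R_S\le\log C_n^m+\Delta$. In all asymptotic statements $n\to\infty$, and the other parameters may depend on $n$.

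**Theorem 7** *Suppose that $\log m=o(n)$, $\Delta=o(n)$ and $n^2/m=o(\Delta)$. Then*

$$S^*(\Delta)=(1+o(1))\,n\log4\cdot\frac{\log(m/n)}{\log(\Delta m/n^2)}.$$

*Equivalently, the least memory is $(2+o(1))\log(m/n)/\log(\Delta m/n^2)$ bits per symbol. It is attained by the reservoir predictor with the pseudo-counts (4).*

**Proof** Put $\ell=\log(m/n)$ and $y=\log(\Delta m/n^2)$. The assumptions give $y\to\infty$, $\ell=o(n)$, and $y\le\ell$ for large $n$.

For the upper bound, take $k=\lceil n\log4/y\rceil=(1+o(1))\,n\log4/y$. For large $n$ we have $k\le n$ and $4^{n/k}\le e^y$. By Lemma 3 and (5), the expected regret exceeds $\log C_n^m$ by at most $nke^y/m\le\Delta$. Since $n/k\le\ell$, the memory (2) is at most $k(\ell+\log(2e\ell))=(1+o(1))k\ell$, as required.

For the lower bound, fix $\varepsilon\in(0,1)$ and suppose that $S\le(1-\varepsilon)\,n\log4\cdot\ell/y$. Put $\beta=12e^y/\varepsilon^2$. Apply Lemma 6 with $\beta_t=\beta$ for $t\ge(1-\varepsilon/2)n$, with $\beta_t=1$ otherwise, and with

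$$\rho=\frac{\beta n}m=\frac{12\Delta}{\varepsilon^2n}\to0.$$

The terms with $\beta_t=1$ are nonnegative. For the other terms, use $\varphi(\beta)\le\beta\log\beta$ and

$$\kappa\log\beta=\frac{S\,(y+\mathcal O(1))}{\ell-1}\le(1-\varepsilon+o(1))\,n\log4.$$

For large $n$, each such term is at least $\beta n(\varepsilon/2-o(1))\log4\ge\beta n\varepsilon/2$, and there are at least $\varepsilon n/3$ of them. Therefore

$$R_S-n\log\frac mn\ge\frac{\varepsilon^2\beta n^2}{6m}=2\Delta.$$

By (5) and $n^2/m=o(\Delta)$, we get $R_S>\log C_n^m+\Delta$ for large $n$. ■

For example, let $m=n^{\gamma+o(1)}$ with $\gamma>2$, and take $\Delta=1/\log n$. Then $2(\gamma-1)/(\gamma-2)+o(1)$ bits per symbol suffice for the *total* excess over the NML regret to vanish. The theorem with constant $\Delta$ shows that with any smaller constant the excess tends to infinity. For $m=n^3$ the requirement is four bits per symbol, whereas the 1/3-mixture stores about $2\log_2n$.

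The second row of the table in Section 1 follows by applying Theorem 7 with $\Delta=(n^2/m)(m/n)^{2/\tau\pm\varepsilon}$ for small $\varepsilon>0$.

## 3. Properties of the memory trade-off

Theorem 7 leaves out an excess of order $n^2/m$ and an excess of order $n$ or more. We treat these two ends first, and then examine the role of randomization.

### 3.1. The second-order term

For $0<\sigma\le1$, define

$$c(\sigma)=\int_0^1\min\{z,\sigma\}\big(4^{\max\{1,z/\sigma\}}-1\big)\,dz=\frac32\sigma^2-\sigma(1-\sigma)+\frac{\sigma^2(4^{1/\sigma}-4)}{\log4}.$$

**Theorem 8** *Suppose that $m/n\to\infty$ and $S=(\sigma+o(1))\,n\log(m/n)$ for a fixed $\sigma\in(0,1]$. Then*

$$R_S=n\log\frac mn+(c(\sigma)+o(1))\frac{n^2}m.$$

**Proof** Take $k=\lfloor S/\log(4em/(\sigma n))\rfloor$. Then $k/n\to\sigma$, and the memory (2) is at most $S$ as soon as $k\ge\sigma n/2$. Apply Lemma 3 and $\log(1+x)\le x$. The resulting sum, divided by $n^2/m$, converges to the integral defining $c(\sigma)$.

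Conversely, apply Lemma 6 with $\beta_t=4^{\max\{1,t/\kappa\}}$. Since $\kappa/n\to\sigma$, these numbers are bounded, and we can take $\rho=\mathcal O(n/m)$. We have $\min\{t,\kappa\}\log\beta_t=t\log4$, and hence

$$\beta_tt\log4-\min\{t,\kappa\}\varphi(\beta_t)=\min\{t,\kappa\}(\beta_t-1).$$

The terms containing $\rho$ contribute $o(n^2/m)$, and the rest has the same limit as the upper bound. ■

By strict convexity, $\sigma(4^{z/\sigma}-1)>3z$ for $z>\sigma$. Therefore $c(\sigma)>c(1)=3/2$ for every $\sigma<1$. This gives a further optimality property of the 1/3-mixture: *every predictor that matches the first two terms of the NML regret needs asymptotically as much memory as the full count table.*

### 3.2. Fewer than two bits per symbol

Suppose that $m/n\to\infty$ and $\log m=o(n)$. Theorem 7 with $\Delta=n/\log(m/n)$ shows that $2+o(1)$ bits per symbol give an excess of $o(n)$. Below this threshold the excess is linear.

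**Theorem 9** *Suppose that $m/n\to\infty$, $\log m=o(n)$ and $S=sn$ for a fixed $s\in(0,\log4)$. Then*

$$\big(\sqrt{\log4}-\sqrt s\big)^2-o(1)\ \le\ \frac{R_S-\log C_n^m}{n}\ \le\ \int_{s/\log4}^1\log\frac3{e^{s/z}-1}\,dz+o(1).$$

*Both limiting bounds are of order $(\log4-s)^2$ as $s\to\log4$.*

**Proof** By (5), we may replace $\log C_n^m$ by $n\log(m/n)$.

For the lower bound, let $A$ be a uniformly random set of $d=\lfloor n\sqrt{s/\log4}\rfloor$ symbols. List $A$ in random order, and continue with independent uniform draws from $A$. Fix the seed. For $t<d$ the next symbol is uniform over the unseen symbols, so the expected gain is at most $\log(m/(m-t))=o(1)$.

For $t\ge d$ we have $g(K_t)\ge4$. Given $W_t$, the next symbol has the distribution $p_j/d$, in the notation of Lemma 4. That lemma and Gibbs' inequality give

$$\mathbb E\log\big(mq_t(X_{t+1})\big)\le\frac1d\,\mathbb E\sum_jp_j\log\frac{p_j}\pi\le\frac Sd.\tag{8}$$

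The sum in (1) therefore has expectation at least

$$(n-d)\Big(\log4-\frac Sd\Big)-o(n)=n\big(\sqrt{\log4}-\sqrt s\big)^2-o(n).$$

For the upper bound we use a construction that needs only $S/\log m\to\infty$ and $S=o(m)$. Let $k\le m$ be the largest integer with $k\log(2em/k)\le S$, and put $\lambda=\log(m/k)$. Then $k\to\infty$, $\lambda\to\infty$ and $k\lambda=(1+o(1))S$. Run the reservoir predictor with the constant value $\beta_t=\beta=m/(k\lambda)$, and put

$$S'=k\log\beta=(1+o(1))S.$$

The last term of (3) is at most $1/\lambda=o(1)$. For $t\le k$ we have $a_t=\beta\ge4$, and for $t>k$ we have $a_t=e^{S'/t}$. Thus the first term on the right of (3) is at most zero for $t\le S'/\log4$, and at most $\log(3/(e^{S'/t}-1))$ for larger $t$. Summing over $t$ gives the stated integral. ■

With sublinear memory we can again determine the regret up to $o(n)$. No relation between $n$ and $m$ is needed.

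**Theorem 10** *If $S/\log m\to\infty$ and $S=o(\min\{n,m\})$, then*

$$R_S=n\log\frac m{eS}+o(n).$$

**Proof** Let $A$ be a uniformly random set of $d=\lceil S\rceil$ symbols, and draw all of $X^n$ independently and uniformly from $A$. The maximized likelihood is at least $d^{-n}$, and (8) holds for every $t$. Hence

$$R_S\ge n\Big(\log\frac md-\frac Sd\Big)\ge n\log\frac m{e\lceil S\rceil}.$$

The predictor in the proof of Theorem 9 attains this bound up to $o(n)$, as we show in Appendix A. ■

### 3.3. Deterministic predictors

Let $S^*_{\det}(\Delta)$ be the least memory of a predictor without a seed whose regret is at most $\log C_n^m+\Delta$ on every sequence.

**Theorem 11** *Under the assumptions of Theorem 7,*

$$S^*_{\det}(\Delta)=(1+o(1))\,n\log\frac n\Delta.$$

*In particular, $S^*_{\det}(\Delta)/n\to\infty$ and $S^*(\Delta)=o(S^*_{\det}(\Delta))$.*

**Proof** *Upper bound.* Let $M=\lceil3n^2/\Delta\rceil$, which is at most $m$ for large $n$. Split the alphabet into $M$ groups of size at most $2m/M$, and store only the count of each group. This takes at most $\log\binom{M+n}n=n\log(n/\Delta)+\mathcal O(n)$ nats.

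Give each symbol the weight $1+3N$, where $N$ is the count of its group, and normalize. The symbol $x_{t+1}$ has weight at least $1+3K_t\ge g(K_t)$, and the total weight is at most $m(1+6t/M)$. The sum in (1) is therefore at most $3n^2/M\le\Delta$, which suffices by (5).

*Lower bound.* Take a deterministic predictor with memory $S$ and regret at most $\log C_n^m+\Delta$. By (1) and (5), for large $n$,

$$\prod_tg(K_t)\le e^{2\Delta}m^nq(x^n)\qquad\text{for all }x^n.\tag{9}$$

Fix $\eta\in(0,1/4)$, and put $r=\lfloor\eta n\rfloor$ and $\delta=\min\{1,\Delta\}$. By Markov's inequality, at least a fraction $1-e^{-\delta}\ge\delta/2$ of the prefixes $x$ of length $n-r$ satisfy $m^{n-r}q(x)\le e^\delta$. Among these prefixes, let $\mathcal A$ be a largest family leading to one common state $w$.

For a nonempty family $\mathcal B\subseteq\{1,\ldots,m\}^I$, call $\log(m^{|I|}/|\mathcal B|)$ its *deficiency*. The deficiency of $\mathcal A$ is at most $S+\log(2/\delta)$. This is at most $S+n$ for large $n$, because $\delta\ge1/m$ and $\log m=o(n)$.

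For a suffix $z$ of length $r$, let $J(z)$ be the maximum, over $x\in\mathcal A$, of the number of positions of $z$ whose symbol occurs in $x$. All prefixes in $\mathcal A$ induce the same distribution $q(\cdot\mid w)$ on suffixes. Thus (9) and Lemma 1 give

$$4^{J(z)}\le e^{3\Delta}m^rq(z\mid w).$$

Averaging over a uniformly random $z$ and applying Jensen's inequality, we obtain

$$\mathbb EJ(z)\le3\Delta.\tag{10}$$

We now bound $J(z)$ from below by scanning $z$ from left to right. We maintain a set $I$ of unassigned prefix positions and a nonempty family $\mathcal B\subseteq\{1,\ldots,m\}^I$, starting with all positions and $\mathcal B=\mathcal A$.

Suppose that $\mathcal B$ has deficiency $b$, and let $Y$ be uniform on $\mathcal B$. By subadditivity of entropy, some $i\in I$ has $\log m-H(Y_i)\le b/|I|$. Let

$$T=\{j:\Pr(Y_i=j)\ge\eta/m\}.$$

Then $\Pr(Y_i\in T)\ge1-\eta$. The data processing inequality, applied to the indicator of $T$, gives

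$$(1-\eta)\log\frac m{|T|}-\log2\le\log m-H(Y_i)\le\frac b{|I|}.\tag{11}$$

If the next symbol of $z$ lies in $T$, we call the step a success. We then assign that symbol to position $i$, keep only the members of $\mathcal B$ that have it there, and delete coordinate $i$. This raises the deficiency by at most $\log(1/\eta)$. After any other step we change nothing.

Throughout the scan, $|I|\ge(1-2\eta)n$ and $b\le S+n+r\log(1/\eta)\le S+2n$. By (11), each step succeeds with conditional probability

$$\frac{|T|}m\ge\exp\Big(-\frac{S/n+3}{1-3\eta}\Big).$$

At the end, some member of $\mathcal A$ agrees with all the assignments, so $J(z)$ is at least the number of successes. Comparing with (10) yields

$$\frac Sn\ge(1-3\eta)\log\frac r{3\Delta}-3.$$

Since $n/\Delta\to\infty$ and $\eta$ is arbitrary, the lower bound follows.

Finally, $\log(m/n)=\log(\Delta m/n^2)+\log(n/\Delta)$, and both summands tend to infinity. Theorem 7 therefore gives $S^*(\Delta)/S^*_{\det}(\Delta)\to0$. ■

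### 3.4. A numerical example

The integrand defining $c(\sigma)$ is increasing. Hence, for $k\le n$, Lemma 3 bounds the expected regret by $n\log(m/n)+c(k/n)\,n^2/m$ with no error term. Table 1 evaluates this bound for $m=2^{32}$ and $n=2^{16}$, where $n\log(m/n)$ is about $727{,}000$ nats. Reducing the memory from about 17.4 to 4.9 bits per symbol raises the bound by less than 10 nats over the whole sequence.

| $k/n$ | bits per symbol | final pseudo-count (approx.) | bound on regret minus $n\log(m/n)$ |
|---|---|---|---|
| 1 | 17.4 | 1/3 | 1.50 |
| 1/2 | 9.2 | 1/15 | 2.29 |
| 1/4 | 4.9 | 1/255 | 11.27 |
| 1/8 | 2.6 | 1/65535 | 738.6 |

Table 1: Memory $n^{-1}\log_2\binom{m+k-1}{k}$ and regret bound (in nats) of the reservoir predictor for $m=2^{32}$ and $n=2^{16}$.

## 4. Discussion

How much of the count table is needed depends on the accuracy required. Matching the term $3n^2/(2m)$ of the NML regret takes essentially all of it, while a vanishing excess per symbol takes two bits per symbol. One family of predictors is asymptotically optimal throughout this range. Each member runs the 1/3-mixture until its memory is full, and afterwards samples the past and lowers the pseudo-count exponentially.

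Randomized and deterministic predictors should forget in different ways. With randomization it is optimal to remember a few symbols exactly. Without it, it is optimal to remember every symbol coarsely. The randomized guarantee holds in expectation for each sequence chosen independently of the coin flips. In coding, the encoder and decoder must share these flips.

We have not determined the limit of the excess per symbol for a fixed budget strictly between zero and two bits per symbol, where Theorem 9 gives only upper and lower bounds. It would also be useful to know how a fixed memory should be divided among the contexts of a Markov model.

## Appendix A. The upper bound for sublinear memory

When the sampling fraction is very small, Lemma 2 loses a constant per symbol. The following estimate removes this loss.

**Lemma 12** *In the setting of Lemma 2, put $L=\log\beta$ and $s=fL$. If $s\le1$ and $L$ exceeds an absolute constant, then for every $K$,*

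$$\log g(K)-\mathbb E\log\big(1+(\beta-1)Z\big)\le\log\frac1s+s+L^{-1/2}.$$

**Proof** Write $V=\mathbb E\log(1+(\beta-1)Z)$ and $\mu=\mathbb EZ=Kf$, so that $Ks=\mu L$. Since $g(K)\le e(K+1)$, it suffices to prove

$$V+s\ge1+\log(\mu L+s)-L^{-1/2}.\tag{12}$$

We have $\Pr(Z=0)\le(1-f)^K\le e^{-\mu}\le1/(1+\mu)$, and therefore $V\ge\mu L/(1+\mu)$. We distinguish three cases.

If $\mu\le L^{-1/2}$, the inequality $x\ge1+\log x$ gives

$$V+s\ge\frac{\mu L+s}{1+\mu}\ge1+\log(\mu L+s)-\mu,$$

which implies (12).

If $L^{-1/2}<\mu\le L$, then $V\ge\sqrt L/2$. For large $L$ this exceeds $1+\log(L^2+1)$, and (12) follows.

If $\mu>L$, then $\operatorname{Var}Z\le\mu$ and Chebyshev's inequality give $\Pr(Z<\mu/2)\le4/\mu$. Hence

$$V\ge\Big(1-\frac4\mu\Big)\log\frac{(\beta-1)\mu}2\ge L+\log\mu-\mathcal O(1).$$

For large $L$ this exceeds $1+\log(\mu L+1)$, which again gives (12). ■

**Proof of the upper bound in Theorem 10** Choose $k$, $\lambda$, $\beta$ and $S'=k\log\beta=(1+o(1))S$ as in the proof of Theorem 9. The normalization terms $\log(1+k_t(\beta-1)/m)$ contribute at most $n/\lambda=o(n)$ to (1).

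For $t\le S'$ we have $a_t\ge e$, so the first term on the right of (3) is at most $\log(3/(e-1))$. These steps contribute $\mathcal O(S')=o(n)$.

For $t>S'$, apply Lemma 12 with $f=k/t$ and $s=S'/t$. Since $\beta\to\infty$, these steps contribute at most

$$\sum_{S'<t<n}\Big(\log\frac t{S'}+\frac{S'}t\Big)+o(n)\le n\log\frac n{S'}-n+S'+1+S'\log\frac n{S'}+o(n).$$

Because $S'=o(n)$ and $S'=(1+o(1))S$, the right side is $n\log(n/(eS))+o(n)$. Adding $n\log(m/n)$ completes the proof. ■
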